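# Thresholds for the Necessity of Abadie's Qualification for Quadratic and Cubic Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a polynomial equality constraint on $\mathbb R^n$ admits the multiplier rule, with cost and inequality multipliers not all zero, for every differentiable cost function and every $m$ differentiable inequality constraints. The least $m$ for which this always forces Abadie's constraint qualification is shown to be $\lfloor n/2\rfloor$ for one quadratic equation, $n-\Theta(n^{1/3})$ for one cubic equation, $n-\Theta(\log n)$ for quadratic systems, and $n-\Theta(\log\log n)$ for cubic systems. One equation of degree $O(\log\log n)$ attains the largest possible value, $n-1$.

**Key Words.** Multiplier rules, constraint qualification, local cone, polynomial constraints, lower bounds.

## 1. Introduction

This paper measures how far the constraint qualification in a multiplier rule of Bender (Ref. 1) can be weakened. Corollary 5.1 of Ref. 1 allows a cone inequality and imposes Abadie's qualification on the equality constraint. Corollary 5.3 of Ref. 1 allows no inequalities and needs only a convexified qualification of Guignard type. The question here is what is needed when $m$ inequalities are allowed.

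On $\mathbb R^n$, validity of the rule for all problems with $n-1$ inequalities, in the sense of Definition 3.1, forces Abadie's qualification. Let $\sigma_d(n)$ be the least number of inequalities that forces it for every single polynomial equation of degree at most $d$. Let $\tau_d(n)$ be the corresponding number for finite systems of such equations. With logarithms to base 2, it will be shown that, for $n\ge2$,

$$\sigma_2(n)=\lfloor n/2\rfloor,\tag{1}$$

$$n^{1/3}-2<n-\sigma_3(n)\le4\lceil n^{1/3}\rceil,\tag{2}$$

$$(1-o(1))\log n\le n-\tau_2(n)\le2\lceil\log n\rceil+1,\tag{3}$$

$$(1-o(1))\log\log n\le n-\tau_3(n)\le2\lceil\log\log n\rceil+5.\tag{4}$$

The right-hand inequalities come from the examples of Section 6. These are constraints of low degree that violate the qualification, yet satisfy the rule with almost $n$ arbitrary inequalities. The left-hand inequalities, proved in Sections 4 and 5, show that the examples are optimal up to a constant factor in the distance from $n$.

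The case without inequalities goes back to Gould and Tolle (Ref. 2). In multiobjective optimization, Wang and Yang (Ref. 3) observed that the tangent cone can no longer be convexified. Haeser and Ramos (Ref. 4) characterized the weakest qualification for a given number of objectives. I know of no earlier estimates of the kind (2)–(4).

## 2. Notation and Preliminary Results

All spaces are real. The algebraic dual of $Z$ is $Z'$, and the null set of a function $h$ is $N(h)$. The *Neustadt derivative* $Df(x_0)k$ is the limit of $[f(x_0+\epsilon k')-f(x_0)]/\epsilon$ as $(\epsilon,k')\to(0^+,k)$. If it exists for all $k$, it is continuous in $k$. The *local cone* $\mathrm{LC}[A;x_0]$ is the closed cone of all limits of $(a_i-x_0)/\epsilon_i$, where $a_i\in A$ and $\epsilon_i\downarrow0$.

A *form* is a homogeneous polynomial. A quadratic form and its symmetric bilinear form are denoted by the same letter. A function is *$E$-invariant* if it is unchanged by translations from the subspace $E$. Standard facts about semialgebraic sets are used, namely dimension counting, selection, and generic smoothness (Ref. 5).

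The first theorem is taken from Ref. 1 (Theorems 2.1 and 3.2, Remark 3.1, and Lemma 4.1).

**Theorem 2.1.** Let $X,Y$ be normed spaces, and let $f:X\to\mathbb R$ and $g:X\to Y$ have linear Neustadt derivatives $F,G$ at $x_0$. Let $B\subseteq Y$ be a closed convex cone with nonempty interior and $g(x_0)\in B$. Put

$$U=\{k:Fk<0,\ Gk\in\operatorname{int}B-g(x_0)\}.$$

(a) If $f$ has a local minimum on $A\cap g^{-1}(B)$ at $x_0$, then $U$ misses $\mathrm{LC}[A;x_0]$.

(b) If $U$ misses a subspace $L$, then there exist $\eta\in\mathbb R$ and $y^*\in Y^*$ such that $\eta F+y^*G=0$ on $L$ and

$$(\eta,y^*)\ne0,\qquad\eta\ge0,\qquad y^*\le0\text{ on }B,\qquad y^*g(x_0)=0.\tag{5}$$

**Definition 2.1.** Let $C$ be a closed subset of a normed space $L$. A closed subspace $V$ is *free* for $C$ if $\Omega+V$ misses $C$ for some nonempty open $\Omega\subseteq L$. If $\dim L<\infty$ and $C\ne L$, the largest dimension of a free subspace is denoted by $\nu(C)$. For a nonzero polynomial $P$, "free for $P$" and $\nu(P)$ refer to $C=N(P)$.

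A subspace under which $P$ is invariant is free for $P$. A subspace that is free for a product is free for each factor.

**Lemma 2.1.** Let $P$ be a nonzero polynomial on $\mathbb R^\ell$, and let $V$ be a subspace.

(a) If $V$ is free for $P$ and $v\in V$, then $P(x+tv)$ has even degree as a polynomial in $t$ over $\mathbb R[x]$.

(b) Assume that $v\mapsto P(x+v)$ has degree at most $e$ on $V$ for every $x$. If, for some $x=p$, its part of degree $e$ has no zero in $V\setminus\{0\}$, then $\nu(P)\ge\dim V-1$.

**Proof.** (a) The leading coefficient is nonzero at some $x\in\Omega$, and a polynomial of odd degree has a real root.

(b) We may assume that $V\ne\{0\}$. By compactness of the unit sphere, there are a neighborhood $\Omega$ of $p$ and a number $c>0$ such that $P(x+v)\ne0$ for $x\in\Omega$, $v\in V$, $|v|\ge c$. Choose $v_0\in V$ with $|v_0|=c$. Then $P$ has no zero on $\Omega+v_0+(V\cap v_0^\perp)$. ∎

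The next lemma is classical.

**Lemma 2.2.** Let $M(s)$ be a $C^1$ family of quadratic forms on a finite-dimensional space, with $\operatorname{rank}M(s)\le\operatorname{rank}M(0)$. Then $M'(0)(w)=0$ for all $w\in\ker M(0)$.

**Proof.** Let $Y$ be a complement of the kernel, and let $w\ne0$. The determinant of $M(s)$ on $Y\oplus\mathbb Rw$ is zero. It also equals $s\det(M(0)|_Y)\,M'(0)(w)+o(s)$. ∎

The next lemma uses a standard argument of Borsuk–Ulam type. For related results, see Dol'nikov and Karasev (Ref. 6).

**Lemma 2.3.** If $q\ge ar(r+1)/2+r$, then any $a$ cubic forms on $\mathbb R^q$ vanish together on some subspace of dimension $r$.

**Proof.** We seek unit vectors $v_1,\dots,v_r$ with $\langle v_i,v_j\rangle=0$ for $i<j$, and with $T(v_i,v_j,v_k)=0$ for $i\le j\le k$ and each of the $a$ associated symmetric trilinear forms $T$.

These functions are sections of line bundles over $(\mathbb{RP}^{q-1})^r$, whose mod 2 cohomology ring is

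$$\mathbb F_2[\xi_1,\dots,\xi_r]/(\xi_1^q,\dots,\xi_r^q).$$

The first Stiefel–Whitney classes are the nonzero linear forms $\xi_i+\xi_j$ and $\xi_i+\xi_j+\xi_k$. Their product is a nonzero polynomial, of degree at most $ar(r+1)/2+r-1<q$ in each variable. Thus the direct sum of the bundles has nonzero top class, and the sections have a common zero. ∎

Tverberg's theorem (Ref. 7) states that any $(s-1)(t+1)+1$ points of $\mathbb R^t$ can be divided into $s$ groups whose convex hulls have a common point. Its use in the next proof follows Knill, Laflamme, and Viola (Ref. 8).

**Lemma 2.4.** Let $Q_1,\dots,Q_t$, $t\ge1$, be quadratic forms on a finite-dimensional space $E$. Assume that every nontrivial linear combination of them has rank at least $s(t+1)^3$. Let $\Psi$ be a nonzero polynomial on $\mathbb R^t$. Then there are $\alpha\in\mathbb R^t$ and an injective linear map $A:\mathbb R^s\to E$ such that

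$$\Psi(\alpha)\ne0,\qquad Q_i(Ax)=\alpha_i|x|^2\quad\text{for all }i,x.$$

**Proof.** Put $q=s(t+1)^2$. We first choose $u_1,\dots,u_q\in E$ so that the $tq$ functionals $Q_i(u_l,\cdot)$ are linearly independent.

If fewer than $q$ vectors have been chosen, their functionals span a space $\Sigma$ of dimension at most $t(q-1)$. For a unit vector $\gamma\in\mathbb R^t$, the vectors $u$ with $\sum\gamma_iQ_i(u,\cdot)\in\Sigma$ form a subspace of codimension at least $t$. The union of these subspaces has dimension less than $\dim E$. Choose the next vector outside it.

Let $A_0:\mathbb R^q\to E$ send the standard basis to the $u_l$. By independence, $A_0$ is injective and the map $A\mapsto(Q_i\circ A)_i$ has surjective derivative at $A_0$. Hence, for every small $\delta\in\mathbb R^t$, there is an injective $A_\delta$ with

$$Q_i\circ A_\delta=g_i+\delta_i|\cdot|^2,\qquad\text{where }g_i=Q_i\circ A_0.$$

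Choose successively $(s-1)(t+1)+1$ orthonormal vectors $e_b\in\mathbb R^q$ that are pairwise orthogonal for every $g_i$. Each choice is subject to fewer than $q$ linear conditions.

Apply Tverberg's theorem to the points $g(e_b)\in\mathbb R^t$. It gives disjoint groups $I_1,\dots,I_s$, with convex weights $\theta_b$ on each, such that $\sum_{b\in I_l}\theta_bg(e_b)=\alpha^0$ is independent of $l$. The vectors $\sum_{b\in I_l}\sqrt{\theta_b}\,e_b$ define an isometry $J:\mathbb R^s\to\mathbb R^q$ with $g_i(Jx)=\alpha_i^0|x|^2$. Choose a small $\delta$ with $\Psi(\alpha^0+\delta)\ne0$, and take $A=A_\delta J$. ∎

## 3. Multiplier Rules with Finitely Many Inequalities

Let $X,Z$ be normed spaces, and let $h:X\to Z$ have a linear Neustadt derivative at $x_0\in N(h)$. Write

$$L=N[Dh(x_0)],\qquad C=\mathrm{LC}[N(h);x_0].$$

The inclusion $C\subseteq L$ always holds. Abadie's qualification, which is the hypothesis of Corollary 5.1 of Ref. 1, is

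$$C=L.\tag{6}$$

**Definition 3.1.** The *$m$-rule* holds for $h$ at $x_0$ if the following is true. Let $B\subseteq\mathbb R^m$ be any closed convex cone with nonempty interior. Let $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$ have linear Neustadt derivatives at $x_0$, and let $f$ have a local minimum on $g^{-1}(B)\cap N(h)$ at $x_0$. Then there exist $\eta,y^*$ satisfying (5), and $z'\in Z'$, such that

$$\eta Df(x_0)+y^*Dg(x_0)+z'Dh(x_0)=0.$$

**Remark 3.1.** Reference 1 asks only that $\eta,y^*,z'$ not all vanish. The two requirements agree if $Dh(x_0)$ is onto. Otherwise, the weaker one is met trivially by a nonzero $z'$ annihilating the range.

**Theorem 3.1.** The $m$-rule fails iff some subspace of codimension at most $m+1$ in $L$ is free for $C$.

**Proof.** Assume that the rule fails for $f,g,B$. A linear functional vanishing on $L$ has the form $z'Dh(x_0)$. Hence, by Theorem 2.1(b), the relatively open set $U\cap L$ is nonempty. It misses $C$ by Theorem 2.1(a). It is also invariant under $L\cap N(F)\cap N(G)$, which is therefore a free subspace of the required codimension.

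Conversely, let $V$ be such a subspace, and let $\pi:L\to L/V$ be the quotient map. Since $0\in C$, we have $V\ne L$. The cone $\pi(C)$ misses an open ball. Choose a basis of $L/V$ inside this ball. Then $\pi(C)$ misses every combination of the basis with strictly positive coefficients.

Compose the negatives of the coordinate functionals with $\pi$, extend them to $X$, and repeat some if necessary. This gives $F_0,\dots,F_m\in X^*$ and $p\in L$ such that

$$\max_iF_i\ge0\text{ on }C,\qquad F_ip<0\text{ for all }i.$$

Take $x_0=0$. Put $\omega(x)=\max\{0,-\max_iF_ix\}$ on $N(h)$, and $\omega(x)=0$ elsewhere. If $\epsilon_jk_j\in N(h)$ with $\epsilon_j\to0^+$ and $k_j\to k$, then $k\in C$. It follows that $\omega$ has Neustadt derivative zero at $0$. Define

$$f=F_0+\omega,\qquad g_i=F_i+\omega+\|\cdot\|^2\quad(1\le i\le m),$$

and let $B$ be the nonpositive orthant.

On $N(h)$, we have $\max_i(F_i+\omega)\ge0$. At a feasible $x\ne0$, the terms with $i\ge1$ are negative, so $f(x)\ge0=f(0)$. Thus $0$ is a minimum. For any $\eta,y^*$ satisfying (5), the left side of the multiplier equation is negative at $p$. So the rule fails. ∎

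Let $\mu(h)$ be the least $m$ for which the $m$-rule fails at $x_0$, with $\mu(h)=\infty$ if there is none. By the theorem, the $m$-rule holds iff $m<\mu(h)$.

**Corollary 3.1.** Let $X=\mathbb R^n$. If (6) holds, then $\mu(h)=\infty$. Otherwise,

$$\mu(h)=\dim L-1-\nu(C)\le n-1.\tag{7}$$

Consequently, $\sigma_d(n)$ and $\tau_d(n)$ are the largest finite values of $\mu$ in their respective classes.

**Remark 3.2.** (i) By separation, $\mu(h)\ge1$ iff $\mathrm{cl}(\mathrm{co}\,C)=L$. This is the qualification in Corollary 5.3 of Ref. 1, with $A=K=X$.

(ii) Theorem 3.1 is a geometric counterpart of the characterization in Ref. 4, with $m+1$ functions in the role of the objectives. It serves here as a tool for estimating $\mu$.

(iii) On $\mathbb R^n$, restricting $f$ and $g$ to be $C^1$ does not change $\mu$. Indeed, compactness gives $\omega(x)\le|x|\epsilon(|x|)$ for a continuous nondecreasing $\epsilon$ with $\epsilon(0)=0$. One may then replace $\omega(x)$ by $\int_0^{2|x|}\epsilon(s)\,ds$.

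## 4. Applications of Theorem 3.1 to One Equation

Let $h$ be a real polynomial on $\mathbb R^n$ that violates (6) at $x_0=0$. Then $h\not\equiv0$, and $Dh(0)=0$ by the implicit function theorem. If $P$ is the lowest homogeneous part of $h$, then $C\subseteq N(P)$. Therefore

$$\mu(h)\le n-1-\nu(P),\quad\text{with equality if }h=P.\tag{8}$$

**Theorem 4.1.** $\sigma_2(n)=\lfloor n/2\rfloor$.

**Proof.** Up to sign and a change of coordinates, a nonzero quadratic form is

$$P=x_1^2+\dots+x_a^2-x_{a+1}^2-\dots-x_{a+b}^2,\qquad a\ge b,\quad a\ge1.$$

The subspace $x_1=x_{a+1}=\dots=x_{a+b}=0$ is free, with $\Omega$ a small neighborhood of the first unit vector. Hence $\mu\le b\le\lfloor n/2\rfloor$.

Now take $a=\lceil n/2\rceil$ and $b=\lfloor n/2\rfloor$. If $P$ has no zero on $p+V$, then $p\notin V$, and $P$ is semidefinite on $V\oplus\mathbb Rp$. Thus $\dim V+1\le a$, and (8) gives $\mu(P)\ge b$. ∎

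**Theorem 4.2.** Every nonzero cubic form $P$ on $\mathbb R^n$ satisfies $n<(\nu(P)+3)^3$. Consequently, $\sigma_3(n)<n-n^{1/3}+2$.

**Proof.** Write $P(x)=T(x,x,x)$ with $T$ symmetric and trilinear. Put $Q_p=T(p,\cdot,\cdot)$ and $r=\nu(P)+2$. Lemma 2.1(b), with $e=2$, gives the following:

(∗) No $Q_p$ is definite on an $r$-dimensional subspace on which $P$ vanishes.

By Lemma 2.3, no $Q_p$ is then definite on a subspace of dimension $r(r+3)/2$. Hence the largest rank $\rho$ of the forms $Q_p$ is at most $r(r+3)-2$.

Let $W$ be the kernel of a form $Q_p$ of rank $\rho$, and let $Y$ be a complement of $W$. Lemma 2.2, applied to $Q_{p+sx}$, and polarization give $T(x,w,w')=0$ for all $x$ and all $w,w'\in W$. Thus

$$P(y+w)=P(y)+3Q_w(y)\qquad(y\in Y,\ w\in W).$$

Let $\mathcal Q=\{Q_w|_Y:w\in W\}$. The form $P$ is invariant under the kernel of $w\mapsto Q_w|_Y$. That kernel therefore has dimension at most $r-2$, and

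$$n\le\rho+(r-2)+\dim\mathcal Q.\tag{9}$$

Suppose that $\dim\mathcal Q>(r-1)\rho$. Then any $r-1$ vectors of $Y$ lie in the kernel of some nonzero member of $\mathcal Q$. By Fubini's theorem, almost every $(u_1,\dots,u_r)\in Y^r$ has the following property: for all $i\le j$, some $Q\in\mathcal Q$ satisfies $Q(u_i,u_j)\ne0$ and has every $u_l$ with $l\ne i,j$ in its kernel.

The matrices of these forms on $u_1,\dots,u_r$ span all symmetric matrices. So the $u_i$ are independent, and every quadratic form on their span $Y_0$ is the restriction of a member of $\mathcal Q$.

Write $P|_{Y_0}=\sum_i\xi_iq_i$, with $\xi_i$ linear and $q_i$ quadratic. Choose $w_i\in W$ with $3Q_{w_i}|_{Y_0}=-q_i$, and choose $w_0\in W$ with $Q_{w_0}|_{Y_0}$ definite. On the subspace

$$\Big\{y+\sum_i\xi_i(y)w_i:y\in Y_0\Big\},$$

the form $P$ vanishes and $Q_{w_0}$ is definite. This contradicts (∗).

Hence (9) gives $n\le r\rho+r-2<(r+1)^3$. The bound on $\sigma_3$ follows from (8), together with Theorem 4.1 when the lowest part of $h$ is quadratic. ∎

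## 5. Systems of Equality Constraints

Eliminating the regular equations of a system can produce a form of high degree. That form, however, is a polynomial in few forms of low degree, and the next theorem uses only this fact.

**Theorem 5.1.** Let $P\ne0$ belong to the algebra generated by $a$ cubic forms, $b$ quadratic forms, and $c$ linear forms on $\mathbb R^\ell$. Let $S$ be an integer with

$$S\ge\max\{a+b+1,\ c,\ \nu(P)+2\}.$$

Then

$$\ell\le\big(2^bS^{26}\big)^{2^a}.$$

**Proof.** Put $r=\nu(P)+2$ and $\kappa=S^6$. The nonlinear generators will be removed one at a time. At each stage we have a subspace $E$ of codimension $\lambda$, quadratic or cubic forms $G_1,\dots,G_t$ with $t<S$, and a nonzero multiple of $P$ of the form

$$\tilde P(x)=\Phi(x;G_1(x),\dots,G_t(x)).$$

Here $\Phi(x;y)$ is a polynomial in $y$ whose coefficients are $E$-invariant polynomials in $x$. Put $\Lambda=\lambda+\kappa$. Initially, $\tilde P=P$ and $E$ is the common kernel of the linear generators, so $\Lambda\le S^7$.

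Assume that $t\ge1$. Let $\Phi_e$ be the highest homogeneous part of $\Phi$ in $y$, of degree $e$. Let $H_i(p)$ be the quadratic part of $v\mapsto G_i(p+v)$ on $E$.

We claim that, whenever $\Phi_e(p;\cdot)\ne0$, some nontrivial combination of the $H_i(p)$ has rank less than $\kappa$. Otherwise, Lemma 2.4 gives a subspace of $E$ of dimension $S^3$ on which, in suitable coordinates,

$$H_i(p)(v)=\alpha_i|v|^2,\qquad\Phi_e(p;\alpha)\ne0.$$

By Lemma 2.3, it contains an $r$-dimensional subspace $V$ on which all cubic generators vanish. For every $x$, the polynomial $\tilde P(x+v)$ then has degree at most $2e$ on $V$. For $x=p$, its part of degree $2e$ is $\Phi_e(p;\alpha)|v|^{2e}$. Lemma 2.1(b) yields $\nu(P)\ge\nu(\tilde P)\ge r-1$, a contradiction. This proves the claim.

*Case I. Some nontrivial combination $Q$ of the quadratic generators has rank less than $\kappa$ on $E$.*

The subspace $\{v\in E:Q(v,\cdot)=0\text{ on }\mathbb R^\ell\}$ has codimension at most $2\lambda+\kappa$, and $Q$ is invariant under it. Replace $E$ by this subspace, and express one quadratic generator through $Q$ and the others. That generator is removed, and $\Lambda$ at most doubles.

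*Case II. There is no such combination.*

By the claim and semialgebraic selection, there are a nonempty open set $\Omega$ and a $C^1$ map $\alpha:\Omega\to\mathbb R^t\setminus\{0\}$ such that

$$M(p)=\sum_i\alpha_i(p)H_i(p)$$

has constant rank less than $\kappa$. Since Case I is excluded, every $\alpha(p)$ has a nonzero entry at a cubic generator. We now shrink $E$ three times.

First, let $c_p$ be the cubic form $\sum\alpha_i(p)G_i$, where the sum is over the cubic generators. For $w\in\ker M(p)\cap\ker D\alpha(p)$, the derivative of $M$ in the direction $w$, evaluated at $w$, equals $3c_p(w)$. By Lemma 2.2, this is zero. Thus $c_p$ vanishes on a subspace of codimension at most $\kappa+t$ in $E$.

Choose at most $a$ points of $\Omega$ at which the cubic parts of $\alpha$ form a basis for the span of all its cubic parts. Intersecting the corresponding subspaces gives $E_1\subseteq E$ with

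$$\operatorname{codim}E_1\le\lambda+a(\kappa+t)\le S^2\Lambda.$$

After an invertible linear change of the cubic generators, all the vectors $\alpha(p)$ are supported on an index set $I$ such that every cubic $G_i$ with $i\in I$ vanishes on $E_1$.

Second, for $i\in I$, the form $H_i(x)|_{E_1}$ is either constant in $x$, or linear and $E_1$-invariant in $x$. Hence the forms $M(p)|_{E_1}$, $p\in\Omega$, span a space of dimension at most $tS^2\Lambda$. Choose a basis among them and intersect their kernels. This gives $E_2\subseteq E_1$ on which every $M(p)$ vanishes, with

$$\operatorname{codim}E_2\le S^2\Lambda(1+t\kappa)\le S^9\Lambda.$$

Third, consider the linear system

$$\sum_{i\in I}\beta_iH_i(x)|_{E_2}=0.$$

Its coefficients are $E_2$-invariant polynomials in $x$. Choose $p\in\Omega$ at which the system has its maximal rank over $\mathbb R^\ell$. By Cramer's rule, the solution $\alpha(p)$ at $p$ extends to an $E_2$-invariant polynomial solution $\beta(x)$. In particular, $\beta_{i_0}\not\equiv0$ for some cubic generator $G_{i_0}$.

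Put $F=\sum_{i\in I}\beta_iG_i$, and let $Y$ be a complement of $E_2$. For $y\in Y$ and $v\in E_2$, the quadratic and cubic terms in $v$ vanish, so

$$F(y+v)=F(y)+\sum_{i\in I}\beta_i(y)\,DG_i(y)v.$$

Each $DG_i(y)$ is linear or quadratic in $y$. Thus the functionals $DG_i(y)$, for $i\in I$ and $y\in Y$, span a space of dimension at most $t(S^9\Lambda)^2$. Let $E_3$ be their common kernel in $E_2$. Then $F$ is $E_3$-invariant, and

$$\operatorname{codim}E_3+\kappa\le S^9\Lambda+\kappa+t(S^9\Lambda)^2\le S^{19}\Lambda^2.$$

Substituting $\beta_{i_0}G_{i_0}=F-\sum_{i\ne i_0}\beta_iG_i$ expresses $\beta_{i_0}^e\tilde P$ as a polynomial in the remaining generators, with $E_3$-invariant coefficients. Replace $E$ by $E_3$ and $\tilde P$ by $\beta_{i_0}^e\tilde P$. One cubic generator is removed. This completes Case II.

The quantity $S^{19}\Lambda$ is initially at most $S^{26}$. It is at most doubled in Case I and at most squared in Case II. When no generators remain, it is therefore at most $(2^bS^{26})^{2^a}$. At that stage $\tilde P$ is $E$-invariant, so $\dim E\le\nu(P)<\kappa$. Hence $\ell\le\Lambda$, and the bound follows. ∎

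**Remark 5.1.** Case I is the familiar removal of quadratic forms of low rank; compare Ananyan and Hochster (Ref. 9). The first step of Case II resembles the tangent-space argument of Cohen and Moshkovitz (Ref. 10). Because the coefficients $\beta_i$ may be polynomials, a cubic generator can be removed without introducing new quadratic ones. This is what keeps the bound doubly exponential.

**Theorem 5.2.** Let $h$ be a polynomial map on $\mathbb R^n$ that violates (6) at $x_0$, and put $\Delta=n-\mu(h)$.

(a) If $\deg h\le2$, then $n\le\Delta+2^\Delta(\Delta+1)^{78}$.

(b) If $\deg h\le3$, then $n\le\Delta+\big(2^{\Delta^2}(\Delta+1)^{78}\big)^{2^\Delta}$.

In particular, the left-hand inequalities of (3) and (4) hold.

**Proof.** Take $x_0=0$ and $j=\operatorname{rank}Dh(0)$. After linear changes in the domain and range,

$$h(u,w)=\big(w-H(u,w),\ \tilde H(u,w)\big),\qquad u\in L=\mathbb R^{n-j},\quad w\in\mathbb R^j,$$

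where $H$ and $\tilde H$ have no terms of degree less than 2. The equation $w=H(u,w)$ has a unique local analytic solution $w(u)=O(|u|^2)$.

Since (6) fails, some component $H_0$ of $\tilde H$ satisfies $H_0(u,w(u))\not\equiv0$. Let $P$ be the lowest homogeneous part of this function. Then $C\subseteq N(P)$, and (7) gives

$$\Delta\ge j+1+\nu(P).$$

Expand $H$ and $H_0$ in monomials of $w$, and let $\mathcal A$ be the graded algebra generated by the homogeneous parts of the coefficients. The iteration $w\leftarrow H(u,w)$, started at $0$, stays in $\mathcal A$ and gains one order of accuracy at each step. Hence $P\in\mathcal A$.

In case (b), $\mathcal A$ has at most $j+1$ cubic, $(j+1)^2$ quadratic, and $(j+1)^3$ linear generators. In case (a), there are no cubic generators and at most $j+1$ quadratic ones. Apply Theorem 5.1 with $\ell=n-j$ and $S=(\Delta+1)^3$. Taking logarithms once in (a) and twice in (b) gives the last assertion. ∎

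## 6. Examples

The examples below establish the right-hand inequalities of (2)–(4). Throughout, $x_0=0$. Forms that attach a new variable to each monomial are a known device; McCullough (Ref. 11) uses them to construct ideals of large projective dimension.

**Example 6.1.** Let $\ell\ge2$ and $e\in\{1,2\}$. Divide the coordinates of $u\in\mathbb R^\ell$ into consecutive blocks $I_0=\{1\},I_1,\dots,I_s$. For $i\ge1$, the block $I_i$ has one index $k$ for each monomial $m_k$ of degree $e$ in the variables of the earlier blocks. The last block may be incomplete. Define

$$G_i(u)=\sum_{k\in I_i}u_km_k(u),\qquad P=u_1G_1\cdots G_s.$$

Then $\nu(P)=0$. To see this, let $v\ne0$. If $v_1\ne0$, the factor $u_1$ has degree one along $v$. Otherwise, let $I_i$ be the first block on which $v$ is nonzero. Then

$$G_i(u+tv)=G_i(u)+t\sum_{k\in I_i}v_km_k(u)$$

has degree exactly one in $t$. By Lemma 2.1(a), no free subspace contains $v$.

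For $e=1$, each full block doubles the number of variables, so $s\le\lceil\log\ell\rceil$. For $e=2$, the successive totals $1,2,5,20,\dots$ satisfy $n_{i+1}\ge n_i^2/2$. Hence $n_i\ge2\cdot2^{2^{i-2}}$ for $i\ge2$, and $s\le\lceil\log\log\ell\rceil+2$.

Taking $e=2$, $\ell=n$, and $h=P$ in (8) gives $\mu(h)=n-1$. Thus

$$\sigma_d(n)=n-1\qquad\text{whenever }d\ge3\lceil\log\log n\rceil+7.$$

**Example 6.2.** Put $\bar s=\lceil\log n\rceil$ if $e=1$, and $\bar s=\lceil\log\log n\rceil+2$ if $e=2$. Let $\ell=n-2\bar s$. We may assume that $\ell\ge2$, since otherwise the desired bounds are trivial.

Take $G_1,\dots,G_s$ and $P$ from Example 6.1, so that $s\le\bar s$. Introduce variables $a_i,b_i$ for $1\le i\le s$, and write $b_0=u_1$. Impose

$$a_i=G_i(u),\qquad b_i=a_ib_{i-1}\quad(1\le i\le s),\qquad b_s=0,$$

and set the remaining $2(\bar s-s)$ variables equal to zero.

This is a system $h=0$ of degree $e+1$ on $\mathbb R^n$, and $L$ is the $u$-space. The null set is the graph over the cone $N(P)$ of a map that is $O(|u|^2)$. Hence $C=N(P)\ne L$, and (7) gives

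$$\mu(h)=n-2\bar s-1.$$

This completes the proofs of (3) and (4).

**Example 6.3.** Let $s=\lceil n^{1/3}\rceil$. The right-hand inequality of (2) is trivial for $n<12$, so assume that $n\ge12$. Then $0\le n-s-s^2\le s^3$.

There is a nonzero cubic form $c$ on $\mathbb R^{s^2}$ that vanishes on no subspace of dimension $3s$. Indeed, vanishing on a given such subspace imposes $\binom{3s+2}{3}>3s^3$ independent linear conditions, whereas the Grassmannian has dimension less than $3s^3$.

Let $z\in\mathbb R^s$ and $y\in\mathbb R^{s^2}$. Let $W$ range over a subspace of dimension $n-s-s^2$ of the $s\times s^2$ matrices. Define the cubic form

$$h(z,y,W)=c(y)+z^{\mathsf T}Wy.$$

Let $V$ be free for $h$. By Lemma 2.1(a), $h$ vanishes on $V$. By the same lemma, $V$ contains no nonzero vector $(0,0,W)$, since $h$ has degree one along such a vector.

Thus $V\cap\{z=0\}$ projects injectively onto a subspace of the $y$-space on which $c$ vanishes. Therefore $\dim V\le s+(3s-1)$, and (8) gives

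$$n-4s\le\mu(h)<\infty.$$

This completes the proof of (2).

**Example 6.4.** On $X=\ell_2$, let $h(x)=\sum_i(-1)^ix_i^2$. Then $C=N(h)\ne X=L$. The form $h$ is semidefinite on any free subspace, but it takes both signs on every subspace of finite codimension. By Theorem 3.1, the $m$-rule holds for every $m$. In infinite dimensions, therefore, no finite threshold exists even for one quadratic equation.

**Remark 6.1.** The examples with one equation also apply to Theorem 5.1 of Ref. 1 with its original normalization. On $X\times\mathbb R$, take the equality constraint $t=0$ and the closed set

$$A=\{(x,t):|t|\ge|h(x)|\},$$

with $K=\mathrm{LC}[A;0]=X\times\mathbb R$. The derivative of the equality constraint is onto, and the qualification of that theorem fails. Its conclusion nevertheless holds whenever $\dim Y<\mu(h)$. To see this, apply the rule on $t=0$ and choose $z'$ to cancel the derivative in $t$.

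**Remark 6.2.** The leading constants in (2)–(4) are not determined here, nor are the thresholds for fixed degrees above three. Among products of forms of degree at most three, Theorem 5.1 shows that $\nu(P)=0$ requires degree at least $(3-o(1))\log\log n$, which matches Example 6.1. Whether other polynomials attain $\mu=n-1$ with degree of smaller order is left open.
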